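# Limits of Hybrid ISTA: The Exact Rate of the Best Free-Form Network on Nondegenerate Lasso Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid ISTA inserts an arbitrary network into each step of the iterative shrinkage-thresholding algorithm (ISTA) and protects convergence by restricting a mixing weight. We determine how much the best network can gain under this safeguard. We first treat HCISTA, with a fixed regularization parameter and constant step parameters, on Lasso problems with a nondegenerate solution. For every such instance we give a formula for the optimal linear rate, in the worst case over starting points and with no restriction on the networks. The answer depends on the gaps in the spectrum of the Gram matrix on the support. If the gaps are small, the best network makes the rate depend on the largest eigenvalue instead of the smallest, and the speed-up is unbounded. A gap of ratio 2.1 cannot be crossed by any network. When the eigenvalues are closely spaced and at most half the Lipschitz constant, we also find the optimal local iteration count up to absolute constants. Finally, for HLISTA-CP with its prescribed thresholds, we give dictionaries on which no network improves the worst-case error of LISTA-CP, and on which the published rate and sparsity condition are sharp.

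## 1 Introduction

A standard way to recover a sparse vector from linear measurements $b\in\mathbb R^M$ is to solve the Lasso problem [2]

$$\min_{x\in\mathbb R^N}F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm, and we write $L=\|A\|^2$. ISTA [3], [4] iterates the map

$$\mathcal P_t(x)=\mathcal S_{\lambda t}\big(x-tA^T(Ax-b)\big),\qquad 0<t\le 1/L,$$

where $\mathcal S$ denotes soft thresholding. Let $S$ be the support of the solution, and let $h_1\le\dots\le h_k$ be the eigenvalues of $A_S^TA_S$. On nondegenerate problems, ISTA identifies $S$ and then converges at the rate $1-th_1$ [5], [6]. It is therefore slow when the active columns are poorly conditioned.

Unfolded networks [7]–[9] use training to shorten the iteration. Zheng et al. [1] introduced hybrid ISTA, which admits networks of any architecture. Each iteration mixes an ordinary step with a step taken from the output of a network, and a safeguard limits the weight of the second step. The version built on classical ISTA is called HCISTA, and the versions built on learned ISTA are called HLISTA.

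The guarantees in [1] do not improve when the network improves. The paper also suggests searching for the best architecture, which raises the question of what the safeguard would allow that architecture to achieve.

A one-step calculation suggests that it allows very little. In HCISTA the network can displace the iterate by at most a fraction $\varepsilon\le1/\sqrt8$ of the ISTA step, so one might expect a speed-up of at most $1+\varepsilon$. This expectation is wrong. Over many iterations, the network can use its small allowance to turn the error toward directions in which ISTA contracts quickly. Whether it can do so depends on the whole spectrum, as Table 1 shows.

**Table 1. Asymptotic rates on a nondegenerate Lasso problem. Smaller is faster.**

| Method | Rate |
|---|---|
| ISTA [5], [6] | $1-th_1$ |
| Oracle-ISTA [10] | $1-h_1/h_k$ |
| ISTA with tuned extrapolation [5] | $1-\sqrt{th_1}$ |
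| HCISTA, best network (Theorem 3) | exactly $\rho_*$, defined in Eq. (6) |
| HCISTA, best network, small gaps (Corollary 1) | at most $(1-th_k)(1-\varepsilon th_k)$ |
| HCISTA, best network, large gap after $h_j$ (Corollary 1) | at least $1-(1+\varepsilon)th_j$ |

Our contributions are the following.

- We find the exact optimal rate of HCISTA on every instance satisfying Assumption 1, for fixed $\lambda$ and constant step parameters. The lower bound holds even for networks that know the solution. The rate is approached by one map per dictionary, shared by all layers and independent of $b$.
- We find the delay before this rate takes effect. For closely spaced eigenvalues with $h_k\le L/2$, the optimal local iteration count is determined up to absolute constants.
- We show that Theorem 4 of [1] is sharp for the thresholds it prescribes, and that on simplex dictionaries these thresholds prevent every network from improving the worst-case error.

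Section 2 reviews earlier work. Sections 3 and 4 treat HCISTA and HLISTA. Section 5 discusses the scope of the results, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 ISTA and Its Unfolded Variants

Local linearization of ISTA is developed in [5], [6], and Ablin et al. [10] use the identified support to enlarge the step. LISTA [7] learns the matrices of the iteration. Linear convergence was proved for LISTA-CP in [8]. ALISTA [9] comes with a lower bound for layers made of a linear map and a threshold, which does not cover inserted networks.

### 2.2 Safeguarded Learned Optimization

Apart from [1], the closest work is that of Banert et al. [11]. They let a network perturb a gradient step by a fraction of the gradient norm, prove convergence for all such perturbations, and observe acceleration after training. Heaton et al. [12] accept or reject learned steps, while Martin and Belgioioso [13] learn summable perturbations. The harm caused by adversarial relative errors is quantified in [14], [15]. We study the most favorable perturbation, for which we know of no earlier exact rate.

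### 2.3 Control Theory and Parabolic Equations

Our mechanisms have precedents outside optimization. The resolvent norm in Eq. (6) is the one that defines spectral value sets [16]. Studying decay rates by steering the direction of the state is the approach of Colonius and Kliemann [17].

Our barrier is a discrete analogue of the sharp gap condition for inertial manifolds of Miklavčič [18] and Romanov [19]. Passing a solution from mode to mode to make it decay faster appears in the counterexamples of Miller [20] and of Eden, Zelik and Kalantarov [21]. Our delay bound resembles the lower bounds of Agmon and Nirenberg [22].

We add the exact match between barrier and construction, dimension-free iteration counts, and a reduction that handles network outputs for which thresholding is not affine.

## 3 HCISTA: The Optimal Rate Over All Networks

The HCISTA iteration [1, Eq. (5)] is

$$v^n=\mathcal P_t(x^n),\quad u^n=\mathcal N_n(v^n),\quad w^n=\mathcal P_t(u^n),\quad x^{n+1}=\alpha^nv^n+(1-\alpha^n)w^n. \tag{2}$$

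Its parameters satisfy $1/4<\delta<1/2$ and $1/(4\delta L)\le t\le1/L$. Put

$$\varepsilon=\tfrac12\sqrt{1-2t\delta L}\in(0,1/\sqrt8\,],\qquad d^n=x^n-v^n.$$

The safeguard [1, Eq. (7)] is

$$\frac{\|u^n-x^n\|^2}{\|u^n-x^n\|^2+4\varepsilon^2\|d^n\|^2}\le\alpha^n<1, \tag{3}$$

with $\alpha^n=1$ if $d^n=0$.

A *run* is a sequence satisfying Eqs. (2) and (3) for some vectors $u^n$. Every choice of networks produces a run. Conversely, for a given instance and starting point, any architecture with a free output bias in each iteration can produce any run.

In [1, Eq. (9)], $\lambda$ is also driven to zero during the iteration, which changes the minimizer. We keep $\lambda$ fixed, so that the target is the solution of Eq. (1). The parameters $t$ and $\delta$ are constant unless stated otherwise.

**Assumption 1 (Nondegeneracy).** Eq. (1) has a solution $x^*$ with support $S\ne\emptyset$ such that $|A_j^T(b-Ax^*)|<\lambda$ for all $j\notin S$. The eigenvalues of $H=A_S^TA_S$ satisfy $0<h_1\le\dots\le h_k<L$.

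The solution is then unique: all minimizers have the same residual, so they are supported on $S$, where $A$ is injective.

We identify vectors in $\mathbb R^S$ with their extensions by zero. Define

$$C=tH,\qquad T=I-C,\qquad B=\text{the rows of }I-tA^TA\text{ indexed by }S,$$

and write $c_i=th_i$. The columns of $B$ indexed by $S$ form $T$, so

$$0\prec T^2\preceq BB^T\preceq I. \tag{4}$$

By Assumption 1, no coordinate of $x^*-tA^T(Ax^*-b)$ lies at a threshold. Hence there is an $r_0>0$ such that, for every admissible $t$,

$$\mathcal P_t(x^*+z)=x^*+Bz\qquad\text{whenever }\|z\|\le r_0. \tag{5}$$

The rate of ISTA is $\rho_0=1-c_1$. The central quantities of this paper are

$$G(s)=\big\|C(sI-T)^{-1}B\big\|,\qquad \rho_*=\sup\Big(\{0\}\cup\{s\in(0,\rho_0):\varepsilon G(s)\le1\}\Big). \tag{6}$$

We set $G=\infty$ at eigenvalues of $T$. Eq. (4) gives

$$\max_i\frac{c_i(1-c_i)}{|1-s-c_i|}\le G(s)\le\max_i\frac{c_i}{|1-s-c_i|}. \tag{7}$$

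In particular, $G$ is continuous with values in $(0,\infty]$, and $\rho_*<\rho_0$.

Assumption 1 is in force throughout this section. We first describe what the safeguard permits.

**Lemma 1.** Along every run, $F(x^n)$ is nonincreasing, $x^n\to x^*$, and

$$(1-\alpha^n)\|u^n-x^n\|\le\varepsilon\|d^n\|,\qquad(1-\alpha^n)\|u^n-x^n\|^2\le\tfrac12\|d^n\|^2. \tag{8}$$

Conversely, if $d^n\ne0$ and $\|\omega\|\le\varepsilon\|d^n\|$, then $u^n=x^n+2\omega$ and $\alpha^n=1/2$ satisfy Eq. (3).

*Proof.* See Appendix A.1.

Let $y^n=(x^n-x^*)_S$. By Eq. (5) and Lemma 1, near $x^*$ the network can realize the control system

$$y^{n+1}=Ty^n+B\omega^n,\qquad\|\omega^n\|\le\varepsilon\|Cy^n\|. \tag{9}$$

The network can also return a distant point and activate coordinates outside $S$. The next lemma shows that the constraint in Eq. (9) still holds in a cumulative form.

**Lemma 2.** Let $\gamma>0$. Every run whose starting point is supported on $S$ and sufficiently close to $x^*$ satisfies $y^{n+1}=Ty^n+B\omega^n$ for some vectors $\omega^n$ with the following property. For all $n$ and all positive weights with $\gamma\pi_{j+1}\le\pi_j$,

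$$\sum_{j=0}^n\pi_jJ_j\le0,\qquad\text{where }J_j=\|\omega^j\|^2-\varepsilon^2\|Cy^j\|^2.$$

The same holds if $t$ and $\delta$ vary with $n$, where $\varepsilon$ is an upper bound on $\frac12\sqrt{1-2t_n\delta_nL}$ and the matrices are those of the current step.

*Proof.* See Appendix A.2.

**Theorem 1 (Lower Bound for Every Network).** Suppose $\rho_*>0$. Let $P=C^2(T-\rho_*I)^{-1}$, and let $p_{\max}>0$ be its largest eigenvalue. Every run whose starting point is supported on $S$ and sufficiently close to $x^*$ satisfies

$$\|x^n-x^*\|^2\ge\rho_*^{2n}\,\frac{\langle y^0,Py^0\rangle}{p_{\max}}\qquad\text{for all }n.$$

In particular, if $y^0$ is a top eigenvector of $P$, then $\|x^n-x^*\|\ge\rho_*^n\|x^0-x^*\|$.

*Proof.* See Appendix A.3.

The bound is positive on an open cone of initial errors. This cone contains the slowest eigendirection of ISTA. We next give a construction with a dimension-free delay.

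**Theorem 2 (Construction of a Fast Run).** Let $0<\Delta<\varepsilon$ and $0<\bar s\le\rho_0$, and suppose that $(\varepsilon-\Delta)G\ge1$ on $[\bar s,\rho_0]$. From every $x^0$ supported on $S$ with $\|x^0-x^*\|\le r_0/6$, some run satisfies, for all $n$,

$$\|x^n-x^*\|\le3\,\bar s^{\,n-n_0}\|x^0-x^*\|,\qquad n_0=\frac{300}{\Delta^2}\Big(\frac1{th_1}+\log\frac1{\bar s}\Big).$$

*Proof.* See Appendix A.4.

Every $\bar s\in(\rho_*,\rho_0]$ meets this hypothesis for some $\Delta$, by compactness. The two theorems therefore match.

**Theorem 3 (Optimal Rate of HCISTA).** We have

$$\sup_{x^0\in\mathbb R^N}\ \inf_{\text{runs from }x^0}\ \limsup_{n\to\infty}\|x^n-x^*\|^{1/n}=\rho_*.$$

Moreover, for each $A,t,\delta$ and $\vartheta>0$ there is a single map $\mathcal N$ such that $u^n=\mathcal N(v^n,x^n)$ and $\alpha^n=1/2$ give a run of rate at most $\rho_*+\vartheta$. This holds for all $x^0$ and all $(b,\lambda)$ satisfying Assumption 1.

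*Proof.* See Appendix A.5.

Networks with the two inputs $(v^n,x^n)$ are allowed in [1, Appendix D.1.3]. Thus being told the solution does not improve the optimal asymptotic rate. The following corollary expresses that rate through spectral gaps.

**Corollary 1 (Spectral Gaps).**

1. If $c_{i+1}-c_i<\varepsilon\,[c_i(1-c_i)+c_{i+1}(1-c_{i+1})]$ for all $i<k$, then $\rho_*\le(1-c_k)(1-\varepsilon c_k)$.
2. If $h_{j+1}/h_j\ge(1+\varepsilon)/(1-\varepsilon)$, or if $j=k$, then $\rho_*\ge1-(1+\varepsilon)c_j$.

*Proof.* See Appendix A.5.

The two gap conditions become complementary as the $c_i$ tend to zero. The critical ratio is at most $(9+4\sqrt2)/7\approx2.094$.

We finally count iterations. Let $n(\eta)$ be the least $n$ such that every $x^0$ supported on $S$ and sufficiently close to $x^*$ admits a run with $\|x^n-x^*\|\le\eta\|x^0-x^*\|$. For $r>1$, let $h[r]=h_j$, where $j$ is the first index with $h_{j+1}>rh_j$, or $j=k$ if there is none. Put

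$$\Psi(h)=\min\Big\{\frac L{h_1}\log\frac1\eta,\ \ \frac L{\varepsilon^2h_1}+\frac Lh\log\frac1\eta\Big\}.$$

**Theorem 4 (Optimal Iteration Count).** Suppose $h_k\le L/2$ and $0<\eta\le1/4$. There are absolute constants $K_1,K_2>0$ such that

$$K_1\,\Psi\Big(h\Big[\frac{1+\varepsilon}{1-\varepsilon}\Big]\Big)\le n(\eta)\le K_2\,\Psi\big(h[1+\varepsilon/2]\big).$$

The lower bound also holds when $t$ and $\delta$ vary as in Lemma 2.

*Proof.* See Appendix A.6.

If all consecutive ratios are at most $1+\varepsilon/2$, then $n(\eta)=\Theta(\Psi(h_k))$. ISTA pays the factor $L/h_1$ for every digit of accuracy. The best network pays it only for the first $O(\varepsilon^{-2})$ digits, and no network avoids that initial cost.

## 4 HLISTA: Sharpness of the Recovery Bound

HLISTA-CP [1, Eq. (20)] has the form of Eq. (2), with $x^0=0$, $b=Ax^*$, and

$$v^n=\mathcal S_{\theta_1^n}\big(x^n+(\overline W^n)^T(b-Ax^n)\big),\qquad w^n=\mathcal S_{\theta_2^n}\big(u^n+(\widehat W^n)^T(b-Au^n)\big).$$

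In this section $x^*$ ranges over vectors with $k\ge2$ nonzero entries, each of modulus at most $B_x$. The weight matrices minimize $\max_{i\ne j}|W_i^TA_j|$ subject to $W_i^TA_i=1$, and $\mu$ denotes the minimum.

Let $E_n=\sup_{x^*}\|x^n-x^*\|_1$. The parameters prescribed in [1, Eqs. (21) and (25)] are

$$\theta_1^n=\mu E_n,\qquad\theta_2^n=\mu\sup_{x^*}\|u^n-x^*\|_1+\mu\frac{N-k}{k-1}\|u^n\|_1,\qquad\frac{\theta_2^n}{\theta_1^n+\theta_2^n}\le\alpha^n<1. \tag{10}$$

Put $p=\mu(2k-1)$. Theorem 4 of [1] guarantees the rate $2p$ when $2p<1$, whereas LISTA-CP has the rate $p$ [8]. The factor two cannot be removed.

**Theorem 5 (Limits of HLISTA-CP).** Let $M\ge3k$, and let the $N=M+1$ columns of $A$ be unit vectors with pairwise inner products $-1/M$. Then $\mu=1/M$, and the following hold under Eq. (10).

1. Every choice of networks has $E_n\ge kB_xp^n$. LISTA-CP, obtained by setting $\alpha^n=1$, has equality.
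2. The zero network with the smallest permitted $\alpha^n$ has
$$E_n=kB_x\Big[(2p)^{-n}+\sum_{j=1}^n(2p)^{-j}\Big]^{-1}.$$

*Proof.* See Appendix B.

In part 2, the rate is exactly $2p$ when $2p<1$. When $2p=1$, the error is $kB_x/(n+1)$. When $2p>1$, it tends to $kB_x(2p-1)>0$. Both the rate and the sparsity condition of [1, Theorem 4] are therefore sharp.

## 5 Discussion

### 5.1 Why the Network Can Gain So Much

Consider a plane spanned by two eigenvectors with nearby eigenvalues. A small correction makes the iteration contract this plane uniformly. The remaining allowance can then rotate the error from the slower eigenvector to the faster one. Repeating the operation carries the error up the spectrum. Across a large gap, equalizing the two rates costs more than the safeguard permits.

### 5.2 Generality

The analysis of Eq. (9) uses only $0\prec T\prec I$ and Eq. (4). Taking $B=I$ covers the deviation scheme of [11] on strongly convex quadratics, for $th_k<1$ and relative deviations of size $\varepsilon\le1/\sqrt8$. Its optimal rate is exactly $\max\{0,1-(1+\varepsilon)th_j\}$, where $j$ is the first index satisfying part 2 of Corollary 1.

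### 5.3 Scope

The constructions describe what the safeguard allows. We make no claim about their size or about finding them by training. The map in Theorem 3 may be discontinuous, and it uses the inverse of $A_S^TA_S$. It therefore does not contradict lower bounds for methods that access the matrix only through products [23].

The HCISTA lower bounds are worst-case over starting points, and do not assert that $x^0=0$ is always hard. They do not apply to safeguards that can accept a distant point outright. Theorem 5 concerns the prescribed thresholds, whereas the experiments in [1] learn them.

## 6 Examples

### 6.1 Equal Condition Numbers, Different Complexities

Every spectrum occurs. Given $H\succ0$ and a matrix $A'$ with $\|A'\|^2=L>h_k$, take

$$A=\operatorname{diag}(H^{1/2},A'),\qquad x^*=(\mathbf 1,0),\qquad b=(H^{1/2}\mathbf 1+\lambda H^{-1/2}\mathbf 1,\ 0).$$

Then $A^T(b-Ax^*)=(\lambda\mathbf 1,0)$, so Assumption 1 holds.

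Fix $\varepsilon$, and let $h_k=L/2$ and $h_1=L/(2\kappa)$ with $\kappa\ge3$. If these are the only eigenvalues, Theorem 4 gives $n(\eta)=\Theta(\kappa\log(1/\eta))$. If we insert $O(\log\kappa)$ eigenvalues so that consecutive ratios are at most $1+\varepsilon/2$, it gives $n(\eta)=\Theta(\kappa+\log(1/\eta))$. ISTA has the same rate on both instances.

### 6.2 Gaussian Dictionaries

Let $A$ have independent $N(0,1/M)$ entries. Let $N/M\to2$ and $k/M\to0.2$, which are the proportions used in [1], and fix $S$ independently of $A$.

By the Marchenko–Pastur and Bai–Yin theorems [24], almost surely $L\to(1+\sqrt2)^2$, the extreme eigenvalues of $H$ tend to $(1\pm\sqrt{0.2})^2$, and the gaps tend to zero. Take $t=1/L$ and $\delta$ sufficiently close to $1/4$. On every nondegenerate instance with support $S$, the ISTA rate tends to about $0.948$, while Corollary 1 gives $\rho_*\le0.56$ for large $M$. Asymptotically, this is more than ten times fewer iterations per digit.

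## 7 Conclusion

For fixed $\lambda$ and constant step parameters, the best rate that HCISTA permits on a nondegenerate Lasso problem is given by a resolvent norm. Closely spaced eigenvalues allow an unbounded speed-up after an unavoidable delay, and a large gap caps the speed-up for every architecture. For HLISTA-CP with its prescribed thresholds, the published guarantee is sharp.

## Appendix A: Proofs for HCISTA

### A.1 Proof of Lemma 1

Drop the index $n$. The lower bound in Eq. (3) is equivalent to

$$(1-\alpha)\|u-x\|^2\le4\varepsilon^2\alpha\|d\|^2.$$

Since $4\alpha(1-\alpha)\le1$ and $4\varepsilon^2\le1/2$, this gives Eq. (8). Taking $\alpha=1/2$ gives the converse.

The standard proximal inequality [1, Lemma 1], [4] states that

$$2t\,[F(x)-F(\mathcal P_tu)]\ge\|\mathcal P_tu-x\|^2-\|u-x\|^2\qquad\text{for all }x,u.$$

Apply it to both branches. Convexity gives

$$F(x)-F(x^+)\ge\frac{\alpha\|d\|^2+(1-\alpha)\|w-x\|^2}{4t}\ge\frac L4\|x^+-x\|^2.$$

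This inequality and Eq. (8) also hold for varying parameters.

The map $\mathcal P_t$ is nonexpansive, so $\|x^+-v\|\le\varepsilon\|d\|$ and $\|x^+-x\|\ge(1-\varepsilon)\|d\|$. Hence $d^n\to0$. The iterates are bounded because $F$ is coercive. Each cluster point is a fixed point of $\mathcal P_t$, and therefore equals $x^*$. ∎

### A.2 Proof of Lemma 2

The sublevel sets of $F$ shrink to $\{x^*\}$. We may thus assume that all iterates lie within a distance $r\le r_0/2$ of $x^*$, with $r$ as small as needed. Below, $K$ denotes constants that depend only on the instance.

Write $z^n=x^n-x^*=y^n+o^n$, where $o^n$ is supported outside $S$ and $o^0=0$. Eq. (5) gives $d=Cy-Bo+o$. Consequently,

$$\|o\|\le\|d\|,\qquad\big|\|d\|-\|Cy\|\big|\le2\|o\|,\qquad\tfrac12\|d\|\le\|z\|\le K\|d\|. \tag{11}$$

Since $\|z^{n+1}-z^n\|\le2\|d^n\|$, we also have $\|d^{n+1}\|\le K\|d^n\|$. There are two kinds of step.

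**i) Near steps,** with $\|u-x^*\|\le r_0$. Eq. (5) applies to both branches. Thus $o^+=0$, and we may take $\omega=o+(1-\alpha)(u-x)$. By Eq. (8), $\|\omega\|\le\|o\|+\varepsilon\|d\|$.

**ii) Far steps,** with $\|u-x^*\|>r_0$. Now $\|u-x\|\ge r_0/2$. By Eq. (8), the vector $e=x^+-v$ satisfies

$$\|e\|\le(1-\alpha)\|u-x\|\le\|d\|^2/r_0.$$

Hence $\|o^+\|\le\|d\|^2/r_0$, and we may take $\omega=o+T^{-1}e_S$. Since $\|T^{-1}\|\le(1-h_k/L)^{-1}$, for small $r$ we obtain $\|\omega\|\le\|o\|+\frac\varepsilon2\|d\|$.

Let $D_n=\|d^n\|$ for a far step and $D_n=0$ otherwise, with $D_{-1}=0$. Eq. (11) implies $\|Cy\|^2\ge\|d\|^2-4\|o\|\|d\|$. In both cases, therefore,

$$J_n\le-\tfrac34\varepsilon^2D_n^2+3\|o^n\|\|d^n\|\le-\tfrac34\varepsilon^2D_n^2+KD_{n-1}^3.$$

As $D_{n-1}\le2r$, a small enough $r$ gives $J_n\le\frac34\varepsilon^2(\gamma D_{n-1}^2-D_n^2)$. Multiplying by $\pi_n$ and summing proves the claim. ∎

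### A.3 Proof of Theorem 1

We first record an inequality used in all the lower bounds. Let $s\ge0$, $R=T-sI$ and $y^+=Ty+e$. Write $y^+=sy+a$ with $a=Ry+e$. Since $R\succeq-sI$,

$$\begin{aligned}\langle y^+,Ry^+\rangle&\ge s^2\langle y,Ry\rangle+2s\langle Ry,a\rangle-s\|a\|^2\\&=s^2\langle y,Ry\rangle+s\big(\|Ry\|^2-\|e\|^2\big).\end{aligned} \tag{12}$$

Take $s=\rho_*$. By continuity, $\varepsilon G(s)\le1$, so $R$ is invertible. Also $p_{\max}>0$, because $s<\rho_0$.

Since $C$, $R$ and $T$ commute, the vectors $\tilde y^n=CR^{-1}y^n$ satisfy

$$\tilde y^{n+1}=T\tilde y^n+CR^{-1}B\omega^n.$$

Put $V_n=\langle\tilde y^n,R\tilde y^n\rangle=\langle y^n,Py^n\rangle$. Eq. (12), applied to $\tilde y^n$, yields

$$V_{n+1}\ge s^2V_n+s\big(\|Cy^n\|^2-G(s)^2\|\omega^n\|^2\big)\ge s^2V_n-s\varepsilon^{-2}J_n.$$

Divide by $s^{2n+2}$ and sum. Lemma 2 with $\gamma=s^2$ gives $V_n\ge s^{2n}V_0$. Finally, $V_n\le p_{\max}\|x^n-x^*\|^2$. ∎

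### A.4 Proof of Theorem 2

We construct a solution of Eq. (9) from any $y^0\ne0$. Define the Hilbert norm $\|e\|_B=\min\{\|\omega\|:B\omega=e\}$. By Eq. (4), $\|e\|\le\|e\|_B$ and $\|Te\|_B\le\|e\|$. A step $y\to y^+$ is allowed in Eq. (9) exactly when

$$\|y^+-Ty\|_B\le\varepsilon\|Cy\|.$$

For $0<s<1$ and $a>0$, define the cone

$$\mathcal K(s,a)=\{y:\|(sI-T)y\|_B\le a\|Cy\|\}.$$

On $\mathcal K(s,\varepsilon)$ the step $y\to sy$ is allowed.

If $aG(s)\ge1$, then $\mathcal K(s,a)\ne\{0\}$. Indeed, if $s$ is an eigenvalue of $T$, take an eigenvector. Otherwise take $y=(sI-T)^{-1}B\omega$, where the unit vector $\omega$ attains the norm $G(s)$.

Write $\sigma=1-s$, so that $sI-T=C-\sigma I$. Every $y\in\mathcal K(s,\varepsilon)$ satisfies

$$(1-\varepsilon)\|Cy\|\le\sigma\|y\|\le(1+\varepsilon)\|Cy\|,\qquad s\|y\|_B\le\varepsilon\|Cy\|+\|y\|\le\frac2\sigma\|Cy\|. \tag{13}$$

Set $\Lambda=1/c_1+\log(1/\bar s)$.

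**1) Entering a cone.** Run ISTA, so that $y^{n+1}=Ty^n$, and put $s_n=\|y^{n+1}\|/\|y^n\|\in(0,\rho_0]$. Expanding the square gives

$$\|(T^2-s_n^2I)y^n\|^2=(s_{n+1}^2-s_n^2)\|y^{n+1}\|^2.$$

Thus $s_n$ is nondecreasing. If it never exceeds $\bar s$, ISTA already satisfies the theorem. Otherwise, we count steps from the first index with $s_n>\bar s$.

Since $T+s_nI\succeq s_nI$,

$$\|(s_nI-T)y^{n+1}\|_B\le\|(s_nI-T)y^n\|\le\sqrt{s_{n+1}^2/s_n^2-1}\;\|y^{n+1}\|.$$

Also $\|Cy^{n+1}\|\ge(1-s_{n+1})\|y^{n+1}\|$. Write $s=s_n$ and $s'=s_{n+1}$. If $y^{n+1}\notin\mathcal K(s,\varepsilon/2)$, then $s'^2/s^2>1+\varepsilon^2(1-s')^2/4$. Using $(1+x)^{-1/2}\le1-4x/9$ for $0\le x\le1/32$, we obtain

$$s'-s\ge\tfrac19\varepsilon^2s'(1-s')^2.$$

Let $\Phi(s)=\frac s{1-s}+\log\frac s{1-s}$. The inequality $\log x\ge1-1/x$ gives

$$\Phi(s')-\Phi(s)\ge\frac1{s'(1-s')}\cdot\frac{s'-s}{(1-s')+(s'-s)}\ge\frac{\varepsilon^2/9}{1+\varepsilon^2/9}\ge\frac{\varepsilon^2}{10}.$$

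On $[\bar s,\rho_0]$ we have $\log\bar s\le\Phi\le2/c_1$. Within $21\Lambda/\varepsilon^2$ steps, the error therefore enters $\mathcal K(s,\varepsilon/2)\subset\mathcal K(s,\varepsilon-\Delta/2)$ for some $s\in(\bar s,\rho_0]$.

**2) Turning within a cone.** Let $y,z$ be nonzero elements of $\mathcal K(s,\varepsilon-\Delta/2)$. We claim that $y$ can be steered to a nonzero multiple of $z$ in at most $25/(\Delta\sigma)$ steps.

Assume that they are not parallel, and use homogeneity to normalize $\|Cy\|=\|Cz\|=1$. The cone has the form $\{Q\ge0\}$ for a quadratic form $Q$. Choose the sign of $z$ so that the associated bilinear form satisfies $Q(y,z)\ge0$. Then all nonnegative combinations of $y$ and $z$ lie in the cone.

Let $m=(y+z)/\|C(y+z)\|$. Both $\langle Cy,Cm\rangle$ and $\langle Cm,Cz\rangle$ are nonnegative. Every point $q$ of the segments $[y,m]$ and $[m,z]$ therefore satisfies $1/\sqrt2\le\|Cq\|\le1$.

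Divide each segment into $\ell=\lceil12/(\Delta\sigma)\rceil$ equal parts, obtaining $q_0=y,\dots,q_{2\ell}=z$. By Eq. (13),

$$\|sq_{j+1}-Tq_j\|_B\le\Big(\varepsilon-\frac\Delta2\Big)\|Cq_j\|+\frac4{\sigma\ell}\le\varepsilon\|Cq_j\|.$$

Thus the sequence $s^jq_j$ is allowed, and it has $2\ell\le25/(\Delta\sigma)$ steps. By Eq. (13), its norm never exceeds $3\|y\|$. Its final norm is at most $\|y\|$, because $s^{2\ell}\le e^{-24}$.

**3) Moving to a faster cone.** Suppose the error lies in $\mathcal K(s,\varepsilon-\Delta/2)$ with $s\in(\bar s,\rho_0]$. By hypothesis, $\mathcal K(s,\varepsilon-\Delta)$ contains some $z\ne0$. Use step 2 to reach a multiple of $z$, and set

$$s^+=\max\{\bar s,\ s(1-\Delta\sigma/4)\}.$$

Eq. (13) gives $(s-s^+)\|z\|_B\le\frac\Delta2\|Cz\|$. Hence $z\in\mathcal K(s^+,\varepsilon-\Delta/2)$, and we repeat this stage until $s=\bar s$.

To count the steps, let $\xi=\sigma/s$. This quantity starts at or above $c_1$ and stays below $1/\bar s$. It grows by a factor of at least $1+\Delta/4$ in every stage except possibly the last. There are thus at most $1+\frac5\Delta\log\frac1{c_1\bar s}$ stages, and the sum of $1/\xi$ over them is at most $5/(\Delta c_1)$. Since $1/\sigma=1+1/\xi$, their total length is at most

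$$\frac{25}\Delta\Big(1+\frac5\Delta\log\frac1{c_1\bar s}+\frac5{\Delta c_1}\Big)\le\frac{250\Lambda}{\Delta^2}.$$

From then on, we use the step $y\to\bar sy$.

**4) Realization by HCISTA.** Apart from one block of at most $n_0$ consecutive steps, every step multiplies the norm by at most $\bar s$. Within that block the norm is at most three times its value at the start of the block, and at the end it is no larger than that value. This proves the stated bound and also gives $\|y^n\|\le3\|y^0\|$.

Take $u^n=x^n+2\omega^n$ and $\alpha^n=1/2$. Then $\|u^n-x^*\|\le(1+2\varepsilon)\|y^n\|\le r_0$. By Eq. (5) and Lemma 1, the constructed sequence is a run. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

The lower bound in Theorem 3 is Theorem 1, and is trivial if $\rho_*=0$. It remains to construct $\mathcal N$.

For each nonempty $S$ with $0\prec A_S^TA_S\prec LI$, choose $\bar s\in(\rho_*,\rho_0]$ with $\bar s\le\rho_*+\vartheta$. These quantities do not depend on $b$ or $\lambda$. Let $\mathcal F$ be the set of $y$ such that $\|T^{n+1}y\|\le\bar s\|T^ny\|$ for all $n$. Define a control $\omega_S(y)$ as follows.

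- On $\mathcal K(\bar s,\varepsilon)$, move to $\bar sy$.
- On the rest of $\mathcal F$, move to $Ty$.
- Elsewhere, take the first step of a shortest allowed path to $\mathcal K(\bar s,\varepsilon)\cup\mathcal F$. Such a path exists by Appendix A.4.

Under this feedback, every trajectory eventually contracts by a factor of at most $\bar s$ per step.

If $S=\operatorname{supp}(v)$ is one of the supports above, define

$$\mathcal N(v,x)=x+2\,\omega_S\big((tA_S^TA_S)^{-1}(x-v)_S\big).$$

Otherwise set $\mathcal N(v,x)=x$. The control has norm at most $\varepsilon\|x-v\|$, so Lemma 1 shows that we obtain a run with $x^n\to x^*$ and $u^n\to x^*$. By Eq. (5), $x^n$ and $v^n$ eventually have the support of $x^*$. From then on the argument of $\omega_S$ is exactly $y^n$, and the run follows the feedback. This proves Theorem 3.

For part 1 of Corollary 1, Eq. (7) gives $\varepsilon G>1$ on each interval $|1-s-c_i|<\varepsilon c_i(1-c_i)$. Consecutive intervals overlap, so together they cover $\big((1-c_k)(1-\varepsilon c_k),\rho_0\big]$.

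For part 2, let $s=1-(1+\varepsilon)c_j$. Then $|1-s-c_i|\ge\varepsilon c_i$ for all $i$. Eq. (7) gives $\varepsilon G(s)\le1$, and hence $\rho_*\ge s$. ∎

### A.6 Proof of Theorem 4

**1) Upper bound.** ISTA gives the first term of $\Psi$, since $t>1/(2L)$. For the second, take $\bar s=1-t\,h[1+\varepsilon/2]\ge1/2$.

If $c_i\le1-s\le c_{i+1}\le(1+\varepsilon/2)c_i$, then $1-s$ is within $\varepsilon c_i/4$ of $c_i$ or $c_{i+1}$. Eq. (7) and $c_k\le1/2$ give $G(s)\ge2/\varepsilon$. Theorem 2 therefore applies with $\Delta=\varepsilon/2$, and yields

$$n(\eta)\le n_0+1+\frac{\log(3/\eta)}{1-\bar s}.$$

This has the required order.

**2) A common inequality for the lower bounds.** Allow the steps $t_n$ to vary, and let $y^0$ be a small eigenvector for $h_1$. Put $W_\nu(y)=\langle y,(\nu I-H)y\rangle$. For $0<\nu<L$ and $s=1-t_n\nu$, Eq. (12) and $\|B\|\le1$ give

$$W_\nu(y^{n+1})\ge s^2W_\nu(y^n)+st_n\big(\|(H-\nu I)y^n\|^2-\varepsilon^2\|Hy^n\|^2\big)-\frac s{t_n}J_n. \tag{14}$$

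In both applications below, $0.3\le s\le1$ and $1/(2L)<t_n\le1/L$. After division by the accumulated factors $s^2$, consecutive weights on the $J_n$ have ratios bounded by an absolute constant. By Lemma 2, we may therefore drop the last term when iterating Eq. (14).

**3) The gap.** Let $\nu=(1+\varepsilon)\,h[\frac{1+\varepsilon}{1-\varepsilon}]\le0.7L$. Then $|h_i-\nu|\ge\varepsilon h_i$ for every $i$, so the middle term of Eq. (14) is nonnegative. Also $W_\nu(y)\le(\nu-h_1)\|y\|^2$, with equality at $y^0$. Hence $\|y^n\|\ge(1-\nu/L)^n\|y^0\|$, and

$$n(\eta)\ge\frac L{2\nu}\log\frac1\eta. \tag{15}$$

If $h_1>L/4$, then $\Psi\le4\log(1/\eta)$, and Eq. (15) completes the proof.

**4) The delay.** Suppose $h_1\le L/4$. For $n\le L/(14\varepsilon^2h_1)$, set

$$\nu_n=\tfrac54h_1+10n\varepsilon^2h_1^2/L\le2h_1.$$

Apply Eq. (14) with $\nu=\nu_{n+1}$, so that $s\ge1-2h_1/L\ge1/2$. For every real $h$,

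$$(h-\nu)^2-\varepsilon^2h^2\ge-\frac{\varepsilon^2\nu^2}{1-\varepsilon^2}\ge-5\varepsilon^2h_1^2.$$

The middle term of Eq. (14) is thus at least $-5s\varepsilon^2h_1^2\|y^n\|^2/L$. It is compensated by

$$s^2\big(W_{\nu_{n+1}}(y^n)-W_{\nu_n}(y^n)\big)=10s^2\varepsilon^2h_1^2\|y^n\|^2/L.$$

Iterating, we obtain

$$h_1\|y^n\|^2\ge W_{\nu_n}(y^n)\ge(1-2h_1/L)^{2n}\,\frac{h_1}4\|y^0\|^2.$$

Since $\eta\le1/4$, it follows that

$$n(\eta)\ge\min\Big\{\frac L{14\varepsilon^2h_1},\ \frac L{8h_1}\log\frac1\eta\Big\}.$$

Averaging this inequality with Eq. (15) proves the lower bound. ∎

## Appendix B: Proof for HLISTA

The columns of $A$ sum to zero. Thus $W_i^TA_i=1$ implies $\sum_{j\ne i}W_i^TA_j=-1$. It follows that $\mu=1/M$ and that every optimal $W$ has $W^TA=A^TA$. Both branches therefore apply the map

$$\mathcal R_\theta(z)_i=\mathcal S_\theta\Big(x_i^*+\mu\sum_{j\ne i}(z_j-x_j^*)\Big).$$

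Their thresholds satisfy $\theta\ge\mu\|z-x^*\|_1$, so their outputs are supported in $\operatorname{supp}(x^*)$. If $z$ is also supported there, then

$$\|\mathcal R_\theta(z)-x^*\|_1\le\mu(k-1)\|z-x^*\|_1+k\theta. \tag{16}$$

Note that $p<1$. Call $x^*$ *flat* if its nonzero entries all equal $B_x$.

**Part 1.** Take a flat signal and an index $i$ in its support. For all $z$,

$$B_x-\mathcal R_\theta(z)_i\ge\min\Big\{B_x,\ \theta+\mu\sum_{j\ne i}(x_j^*-z_j)\Big\}.$$

Since $(N-k)/(k-1)\ge2$, Eq. (10) gives $\theta_2^n\ge\mu(kB_x+\|u^n\|_1)$. Hence $B_x-w_i^n\ge pB_x$, whatever the network returns.

Suppose that $B_x-x_j^n\ge p^nB_x$ throughout the support, as is true for $n=0$. Then $\theta_1^n\ge\mu kp^nB_x$, so $B_x-v_i^n\ge p^{n+1}B_x$. The same bound holds for the convex combination $x_i^{n+1}$. By induction, $E_n\ge kB_xp^n$.

When $\alpha^n=1$, Eq. (16) gives $E_{n+1}\le pE_n$, so equality holds.

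**Part 2.** Put $e_n=E_n/(kB_x)$. For the zero network, $\theta_2^n=\mu kB_x$, and the smallest permitted weight is $\alpha^n=1/(1+e_n)$. Eq. (16) gives

$$e_{n+1}\le\alpha^npe_n+(1-\alpha^n)p=\frac{2pe_n}{1+e_n}.$$

For a flat signal with $x^n=(1-e_n)x^*$, we have $v^n=(1-pe_n)x^*$ and $w^n=(1-p)x^*$. By induction, flat signals attain the bound at every step. Thus $1/e_{n+1}=(1+1/e_n)/(2p)$ with $e_0=1$, and solving this recursion gives the formula. ∎
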